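# Matching Block Coordinate Gradient Coding with Whole Gradients: Tight Upload–Runtime Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Block coordinate gradient coding (BCGC) exploits partial stragglers by giving different redundancies to different coordinates of the gradient. Its runtime guarantee presumes that coordinates can be computed separately, which backpropagation does not allow. This paper determines how much of the guarantee survives when gradients must be computed whole. We consider $N$ workers and $L\ge N$ model parameters. Each worker receives no feedback and uploads at most $\gamma L$ symbols. A code has slowdown $1+\varepsilon$ if it recovers the exact gradient at time $(1+\varepsilon)t$ for all worker speeds at which BCGC finishes by time $t$. We show that, in the worst case over block partitions, the smallest $\varepsilon$ is $\Theta(1/\gamma)$ if workers send results as they compute them, for $5\le\gamma\le N/2$. It is $\Theta(e^{-\gamma}/\gamma)$ if each worker encodes once at a deadline, for $\gamma$ between an absolute constant and $(\ln N)/9$. If all $N$ blocks are nonempty, avoiding any slowdown requires $\gamma\ge N$ and $\gamma\ge 1+\frac12+\dots+\frac1N$, respectively. The lower bounds hold for arbitrary continuous encoders, and the matching codes are linear.

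## I. Introduction

In distributed gradient descent, slow workers, called *stragglers*, can dominate the time of an iteration. Gradient coding [3] replicates the data so that the master can decode without them, and further replication shortens the messages [4]. Many stragglers are *partial*: they complete some of their work, and a code with a single recovery threshold discards it.

Several schemes use this work. Wang, Cui, Li, Zou and Xiong [1], [2] propose BCGC, which partitions the coordinates into $N$ blocks tolerating $0,\dots,N-1$ stragglers. They optimize the partition for the expected runtime [1] and for the probability of meeting a deadline [2]. BCGC needs no feedback, and each worker uploads only $L$ symbols. Other schemes divide the work by samples and send several messages. These include the two-level scheme in [3] and the codes in [5], whose tradeoff between communication and runtime is studied numerically. The schemes in [6], [7] avoid extra messages by having the master monitor the workers and tell them how to encode. Removing such signaling is named as a research direction in [6].

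BCGC relies on the cost of a set of coordinates being proportional to its size. For neural networks, [1] suggests treating each layer as a unit. Under backpropagation, however, the gradient of the first layer already costs a full pass. We therefore ask how far the guarantee of BCGC can be extended to workers that compute whole gradients and receive no feedback. To our knowledge, earlier work gives no converse for this question.

This paper answers it for *streaming codes*, which send results as they are computed, as in [1], and for *deadline codes*, which encode once when time is up. First, we prove lower bounds for both classes. The main tool shows that the dimensions occupied by different redundancy levels add up, even though a worker may mix all levels in one message. Next, we construct matching codes. For $L\ge N$, small $\varepsilon$ and $N\ge\varepsilon^{-9}$, the upload needed to match every BCGC scheme within a factor $1+\varepsilon$, measured in gradients per worker, is
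$$\Theta(1/\varepsilon)\ \text{ for streaming codes},\qquad \ln\tfrac1\varepsilon-\ln\ln\tfrac1\varepsilon+O(1)\ \text{ for deadline codes}.$$
Here "match" means for every realization of the speeds. The lower bounds do not concern the average runtime under one particular distribution.

Our constructions use fractional repetition [3], the codes of [4], and the relation between matchings and generic rank [10]. Fixed computing deadlines were used for stochastic gradients in [11]. The closest precedent for our converse is the chain argument for secure gradient coding with a single redundancy level [8]; see also [9].

## II. System Setting

Write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{k\le n}1/k$. All implicit constants are absolute.

A master and $N$ workers must compute $\sum_{j\in[M]}g_j$, where $g_j\in\mathbb R^L$ is the gradient at sample $j$ and $L\ge N$. The loss function is general, so the $g_j$ are arbitrary vectors. As in [1], worker $n$ has CPU cycle time $T_n$, and all $L$ coordinates of one sample together cost $bL$ cycles. The *load* of worker $n$ at time $t$ is
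$$u_n=\frac{tN}{bLM\,T_n}.$$
Thus load $1$ is the work needed for $M/N$ whole gradients.

A *block partition* is a rational probability vector $\mathbf x=(x_k)_{k\in[N]}$. Here $x_k$ is the fraction of coordinates that are replicated $k$ times and tolerate $k-1$ stragglers; it is $x_{k-1}/L$ in the notation of [1]. Let
$$y_k=\sum_{i\le k}i\,x_i,\qquad y_0=0.$$
By [1, Theorem 1], the runtime of BCGC is
$$\hat\tau(\mathbf x,\mathbf T)=\frac{bLM}{N}\max_{k\in[N]}T_{(N+1-k)}\,y_k,$$
where $T_{(1)}\le\dots\le T_{(N)}$. Hence BCGC finishes by time $t$ if and only if
$$|\{n:u_n<y_k\}|\le k-1\quad\text{for all }k\in[N].\tag{1}$$
A load vector $\mathbf u$ satisfying (1) is called *$\mathbf x$-admissible*.

## III. Whole-Gradient Coding

A *deadline code with upload $\gamma$* gives each worker an ordered list of distinct samples. At load $u$, worker $n$ has evaluated $g_j$ for the first $\lfloor uM/N\rfloor$ samples on its list, or for all of them if the list is shorter. It sends a message $Y_n(u)\in\mathbb R^{\ell_n(u)}$ with $\ell_n(u)\le\gamma L$. The message is a continuous function of the evaluated gradients, and this function may depend arbitrarily on $n$ and $u$. It does not depend on the loads of other workers. The master sees all messages and loads. In our constructions, it only needs to know how far each worker has progressed through its list.

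A *streaming code* is a deadline code in which $Y_n(u)$ is a prefix of $Y_n(u')$ whenever $u\le u'$.

A code has *slowdown $\lambda$ for $\mathbf x$* if, for every $\mathbf x$-admissible $\mathbf u$, the messages $Y_n(\lambda u_n)$, $n\in[N]$, determine $\sum_jg_j$. Such a code also has every larger slowdown. For any joint distribution of $\mathbf T$, it meets the deadline $\lambda t$ with probability at least $\Pr[\hat\tau(\mathbf x,\mathbf T)\le t]$. If it is a streaming code, its expected runtime is at most $\lambda\,\mathbb E[\hat\tau(\mathbf x,\mathbf T)]$.

**Problem 1 (Upload–Runtime Tradeoff).** Let $\lambda_{\rm dl}(\mathbf x,\gamma)$ and $\lambda_{\rm st}(\mathbf x,\gamma)$ be the infima of the slowdowns of deadline and streaming codes with upload $\gamma$, over all $M$. Determine
$$\varepsilon_{\rm dl}(\gamma)=\sup_{\mathbf x}\lambda_{\rm dl}(\mathbf x,\gamma)-1,\qquad \varepsilon_{\rm st}(\gamma)=\sup_{\mathbf x}\lambda_{\rm st}(\mathbf x,\gamma)-1.$$

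Our lower bounds hold for every $M$. In the constructions, $M$ is any integer for which the stated divisions of the data are exact.

Treating layers as units does not solve Problem 1. Suppose that the first layer costs a full pass and is replicated $k$ times. The scheme of [1] then waits until $N-k+1$ workers reach load $k$. For $x_i=1/(iH_N)$, the vector $u_n=n/H_N$ is admissible, so the slowdown is at least $H_N$ for every choice of $k$.

## IV. Lower Bounds

### A. Codes with Small Slowdown

Fix a partition $\mathbf x$ supported on $[K]$, where $K\le N$, and a code with upload $\gamma$ and slowdown $\lambda=1+\varepsilon$. Our bounds are continuous in $\lambda$, so we may assume that $\lambda$ is rational. Replacing samples by equal batches turns a code for $M$ samples into one for any multiple of $M$. We may therefore also assume that each
$$c_k=\lambda kx_kM/N$$
is an integer.

A worker has *type* $i\in\{0,\dots,K\}$ if its load is $\lambda y_i$. By (1), the master decodes under every type vector $\boldsymbol\kappa$ with
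$$|\{n:\kappa_n<i\}|\le i-1\quad\text{for all }i\in[K].\tag{2}$$
The *holders* of sample $j$ are the workers that have evaluated $j$ at type $K$. They form a set $W_j$ of size $k_j$. For $n\in W_j$, let $w_{nj}\in[K]$ be the smallest type at which $n$ has evaluated $j$. For each $n$ and $k$, at most $c_k$ samples have $w_{nj}=k$. The *waste* of $j$ is
$$\delta_j=\sum_{n\in W_j}\frac1{w_{nj}}-1.$$
A holder $n$ of $j$ is *early* if $w_{nj}<k_j$.

**Lemma 1 (Waste).** For every $j$, there is $k\in[K]$ such that at least $k$ holders have $w_{nj}\le k$. Moreover, $\delta_j\ge0$ and $\sum_j\delta_j\le\varepsilon M$. If $\delta_j<1/K$, then $k_j\le K$, all holders have $w_{nj}\le k_j$, at most $k_j^2\delta_j$ holders are early, and
$$\delta_j=\sum_{n\in W_j}\Big(\frac1{w_{nj}}-\frac1{k_j}\Big).\tag{3}$$

*Proof:* Suppose that no such $k$ exists. Give each holder type $w_{nj}-1$ and all other workers type $K$. Then (2) holds, but nobody has evaluated $j$, which contradicts decodability.

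Thus $k$ exists, and $k$ such holders contribute at least $1$ to $\sum_n1/w_{nj}$. Hence $\delta_j\ge0$. Counting by workers gives
$$\sum_j(1+\delta_j)\le N\sum_{k\le K}c_k/k=\lambda M.\tag{4}$$
Any further holder contributes at least $1/K$. So $\delta_j<1/K$ forces $k_j=k$, which gives (3). Every term of (3) is nonnegative, and the term of an early holder is at least $1/k_j^2$. ∎

In particular, $\lambda\ge1$ for every upload. Lemma 1 also shows that when $\varepsilon$ is much smaller than $1/K$, most samples are replicated and timed almost as in BCGC.

### B. Streaming Codes

Call $(n,k)$ *active* if $w_{nj}=k_j=k$ for some sample $j$ with $\delta_j<1/K$.

**Lemma 2 (Active Pairs).** In a streaming code, each worker belongs to at most $\gamma$ active pairs.

*Proof:* Let $j$ make $(n,k)$ active. Give $n$ type $k$, the other $k-1$ holders type $k-1$, and all remaining workers type $K$. Then (2) holds. Set every gradient except $g_j$ to zero. The only symbols that can depend on $g_j$ are those of $Y_n(\lambda y_k)$ beyond the prefix $Y_n(\lambda y_{k-1})$. They determine $g_j$. By invariance of domain, a continuous injection cannot decrease dimension, so
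$$\ell_n(\lambda y_k)-\ell_n(\lambda y_{k-1})\ge L.$$
Summing over $k$ proves the claim. ∎

**Theorem 1 (Converse for Streaming Codes).** Let $K\le N$ and $x_k=1/K$ for $k\in[K]$. Every streaming code with slowdown $1+\varepsilon$ for $\mathbf x$ has
$$\gamma\ge K(1-2K\varepsilon).$$

*Proof:* Let each sample with $\delta_j<1/K$ pay $1/k_j$ to the active pair $(n,k_j)$ for each holder $n$ that is not early. By Lemma 1, it pays at least $1-K\delta_j$. Every other sample pays $0\ge1-K\delta_j$. The total is therefore at least $M(1-K\varepsilon)$.

Each pair receives at most $c_k/k=\lambda M/(KN)$, and there are at most $\gamma N$ active pairs. Hence $\gamma\ge K(1-K\varepsilon)/(1+\varepsilon)\ge K(1-2K\varepsilon)$. ∎

### C. Deadline Codes

Lemma 2 fails for deadline codes, because a worker can reuse the same symbols for different purposes at different loads. We show instead that the messages sent when *no* worker straggles must reveal many individual gradients.

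A set $J$ of samples *blocks worker $n$ at type $i$* if $n$ has evaluated some sample of $J$ at type $i$. A sample $j$ is *free of $J$* if, for every $i\in[K]$, at most $i-1$ holders of $j$ are blocked at type $i$. By Lemma 1, no member of $J$ is free of $J$.

**Lemma 3 (Chains of Samples).** If each sample in a sequence $j_1,\dots,j_p$ is free of the set of its predecessors, then $p\le\gamma N$.

*Proof:* The samples are distinct. Set all other gradients to zero and give every worker type $K$. We claim that the messages determine $(g_{j_1},\dots,g_{j_p})$. Invariance of domain then gives $pL\le N\gamma L$.

Suppose that two different inputs $g,g'$ produce the same messages. Since the master decodes, they have the same sum. Let $j$ be the last sample in the sequence at which they differ, and let $J$ be the set of its predecessors. Obtain $g''$ from $g'$ by replacing $g'_j$ with $g_j$. Then $g$ and $g''$ differ only on $J$.

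Now give each holder of $j$ the largest type at which $J$ does not block it, and leave all other workers at type $K$. Since $j$ is free of $J$, (2) holds. A holder of $j$ has evaluated no sample of $J$, so it sends the same message on $g$ and $g''$. Any other worker has not evaluated $j$. It sends the same message on $g''$ as on $g'$, and hence as on $g$.

Therefore $g''$ has the same sum as $g$, and so the same sum as $g'$. This forces $g_j=g'_j$, a contradiction. ∎

**Theorem 2 (Converse for Deadline Codes).** Let $K\le N$ and $x_k=1/(kH_K)$ for $k\in[K]$. Every deadline code with slowdown $1+\varepsilon$ for $\mathbf x$ has
$$\gamma\ge H_K(1-5K\varepsilon).$$

*Proof:* Here every $c_k$, $k\in[K]$, equals $c=\lambda M/(NH_K)$. Call $j$ *good* if $\delta_j<1/(2K)$, and in that case put $v_j=1-2K\delta_j\in(0,1]$.

Scan the good samples in decreasing order of $k_j$, breaking ties in increasing order of $\delta_j$. Select a sample if it is free of those already selected. By Lemma 3, at most $\gamma N$ samples are selected. We bound their number from below by letting good samples pay selected ones.

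*Payments made.* Consider a good sample $j'$ just after it has been scanned, and let $k=k_{j'}$. Whether or not it was selected, it is not free of the current selection. So for some $i\le k$, at least $i$ of its holders are blocked at type $i$. Choose exactly $i$ of them. For each such holder $n$, choose a currently selected sample $j$ with $w_{nj}\le i$. By the scanning order,
$$w_{nj}\le i\le k\le k_j.\tag{5}$$
By (3) and (5), $1/i-1/k\le\delta_j<1/k$, so $i>k/2$.

Through each chosen holder $n$ that is not early for $j'$, let $j'$ pay $v_{j'}/i$ to the corresponding $j$. By Lemma 1, $j'$ pays at least
$$v_{j'}\Big(1-\frac{k^2\delta_{j'}}{i}\Big)\ge(1-2K\delta_{j'})^2\ge1-4K\delta_{j'}.$$
The last expression is negative for samples that are not good. Hence the total payment is at least $M(1-4K\varepsilon)$.

*Payments received.* Fix a selected sample $j$. A sample $j'$ that pays through $n$ has $w_{nj'}=k_{j'}$. Thus, for each $n$ and $k$, at most $c$ samples with $k_{j'}=k$ pay through $n$.

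First consider the payments with $i=k=k_j$. The tie-breaking rule gives $v_{j'}\le v_j$. Over the $k_j$ holders of $j$, these payments total at most $cv_j$.

By (5), every other payment through $n$ has $w_{nj}<k_j$ and is at most $1/w_{nj}$. Its value of $k$ is one of $k_j-w_{nj}+1\le2(k_j-w_{nj})$ integers. By (3), these payments total at most
$$2c\sum_{n\in W_j}\frac{k_j-w_{nj}}{w_{nj}}=2ck_j\delta_j\le2cK\delta_j.$$
So $j$ receives at most $cv_j+2cK\delta_j=c$.

It follows that $\gamma Nc\ge M(1-4K\varepsilon)$. Therefore $\gamma\ge H_K(1-4K\varepsilon)/(1+\varepsilon)\ge H_K(1-5K\varepsilon)$. ∎

## V. Code Constructions

### A. Streaming Codes

We use the following result of Ye and Abbe [4, Theorem 1], with vectors padded by zeros if necessary.

**Lemma 4 (Single-Level Codes [4]).** Let $k,m\ge1$ and $d=k+m-1\le N$. Split a data set into $N$ equal parts. There is a linear code in which each worker evaluates $d$ parts and sends $\lceil L/m\rceil$ symbols, and any $N-k+1$ messages determine the sum of all gradients.

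**Theorem 3 (Achievability for Streaming Codes).** For every integer $Q\ge1$ and every $\mathbf x$, there is a linear streaming code with upload $4Q+1$ and slowdown $1+2/Q$.

*Proof:* Assign *level* $k$ to a fraction $x_k$ of the samples, and give each level a triple $(\bar k,m,d)$. For $k\le Q$, use $(k,1,k)$. For $k$ in *band* $a\ge0$, meaning $Q2^a<k\le Q2^{a+1}$, use
$$\bar k=2^a\lceil k/2^a\rceil,\qquad m=2^a,\qquad d=\bar k+m-1.\tag{6}$$
If this gives $d>N$, use $(N,1,N)$ instead. In all cases, $k\le\bar k\le d\le(1+2/Q)k$.

Levels with the same triple are consecutive and form a *stage*. Apply Lemma 4 with parameters $\bar k,m$ to each stage. Workers process the stages in increasing order and send each message when it is ready.

All levels up to the end of a stage are at most its $\bar k$, so load $(1+2/Q)y_{\bar k}$ suffices to finish it. By (1), at most $\bar k-1$ workers fail to do so, and the stage is decoded.

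Each band contains at most $Q$ triples of the form (6). Also, $\lceil L/m\rceil\le2L/m$ because $m\le N\le L$. Counting the levels $k\le Q$, band $0$, the other bands and the triple $(N,1,N)$, the upload is at most
$$Q+Q+\sum_{a\ge1}Q2^{1-a}+1=4Q+1.\qquad∎$$

### B. Deadline Codes

Suppose that level $k$ is divided among $N/k$ disjoint groups of $k$ workers. The first $Q$ levels then have about $N\ln Q$ group sums in total. If the groups overlap little, about $\ln Q$ generic combinations per worker reveal all of them.

Matching Theorem 2 requires saving a further $\ln\ln Q$. For some $r$, we place a set of $r-1$ workers serving level $r-1$ inside each group of level $r$. The remaining member of the group also evaluates their samples, but late in its list. The two sums can then be treated as one unknown.

**Theorem 4 (Achievability for Deadline Codes).** Let $Q$ be a sufficiently large power of two, and let $N\ge Q^8$. For every $\mathbf x$, there is a linear deadline code with upload $\ln Q-\ln\ln Q+O(1)$ and slowdown
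$$\lambda=(1+2/Q)(1-1/Q)^{-2}.$$

*Proof:* We proceed in six steps.

*Step 1: Levels.* Remove mass $1/Q$ from $x_1,\dots,x_Q$, starting from the largest index. If these entries total less than $1/Q$, remove all of their mass. Call the resulting vector $\mathbf z$, so that $z_k=x_k$ for $k>Q$. Let $K$ be the largest $k\le Q$ with $z_k>0$, or $0$ if there is none. The removed mass has indices at least $K$, so
$$\sum_{k\le Q}kz_k\le y_Q-K/Q,\qquad \|\mathbf z\|_1\ge1-1/Q.\tag{7}$$
Assign level $k$ to a fraction $z_k/\|\mathbf z\|_1$ of the samples.

Levels above $Q^2$ are coded in stages as in Theorem 3. Their upload is at most $1+\sum_{a\ge\log_2Q}Q2^{1-a}=5$. Each level $k\in(Q,Q^2]$ is raised to the value $\bar k$ in (6). It remains to code the levels in
$$\mathcal K=[K]\cup\{\bar k:Q<k\le Q^2\}\subseteq[Q^2].$$
Band $a$ contributes $Q$ values larger than $Q2^a$, so $\sum_{k\in\mathcal K}1/k\le H_K+2$.

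*Step 2: Levels to be merged.* Let $h=\lfloor K\ln Q/(5Q)\rfloor$, so that $h\le(\ln Q)/5$. There is a set $\mathcal R$ of even integers in $[4,K]$ with
$$h-1\le\sum_{r\in\mathcal R}\frac1r\le h,\qquad (r-1)z_{r-1}\le\frac5{\ln Q}\quad\text{for }r\in\mathcal R.\tag{8}$$
Indeed, if $h=0$, take $\mathcal R=\emptyset$. Otherwise $K\ge Q/\ln Q$, so the reciprocals of the even integers in $[4,K]$ sum to $(\frac12-o(1))\ln Q$. An $r$ violating the second condition has $1/r<z_{r-1}(\ln Q)/5$, so such $r$ contribute at most $(\ln Q)/5$. For large $Q$, the others contribute at least $h$. Add them one at a time until the sum reaches $h-1$.

Place the workers on a cycle, and lay arcs $\Lambda_r$ of $\lfloor N/r\rfloor$ workers, $r\in\mathcal R$, end to end around it. By (8), each worker lies in at most $h$ arcs.

*Step 3: Groups.* Take a maximal family of sets of workers, called *groups*, with sizes in $\mathcal K$ and the following properties.

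1. Groups of equal size are disjoint, and any two groups share at most one worker.
2. For $r\in\mathcal R$, each group of size $r$ has exactly one member in $\Lambda_r$, and each group of size $r-1$ is contained in $\Lambda_r$.

In a group of size $r\in\mathcal R$, the member in $\Lambda_r$ is *late*, and the other $r-1$ members form the *core*. The *$k$-teams* are the groups and cores of size $k$. They are pairwise disjoint. We claim that, for each $k\in\mathcal K$, they cover at least $(1-1/Q)N$ workers.

Each worker shares groups with fewer than $D=Q^4$ others. Hence any $kD$ workers include $k$ of which no two share a group, by greedy choice. If $k,k+1\notin\mathcal R$, maximality therefore leaves fewer than $kD$ workers uncovered.

Now let $r\in\mathcal R$. In the same way, the groups of size $r-1$ miss fewer than $rD$ workers of $\Lambda_r$. The cores of size $r-1$ also miss fewer than $rD$ workers outside $\Lambda_r$. If some worker of $\Lambda_r$ lies in no group of size $r$, this follows from maximality, by greedy choice starting from that worker. Otherwise, the cores miss only $N-r\lfloor N/r\rfloor<r$ such workers.

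Thus the $(r-1)$-teams cover at least $N-2rD$ workers. The $r$-teams cover at least
$$\frac r{r-1}\Big(N-\frac Nr-rD\Big)\ge N-2rD$$
workers. The claim follows from $2Q^6\le N/Q$.

*Step 4: Lists.* For $k\in\mathcal K$, split the samples of level $k$ into equal, possibly empty, *chunks*, one for each $k$-team. Each worker processes, in this order:

1. the chunks of its teams of size at most $K$, by increasing size;
2. its *late work*, namely the chunk of the core of each group in which it is late;
3. the chunks of its remaining teams, by increasing size;
4. the stages for levels above $Q^2$.

Let $\beta=(1-1/Q)^{-2}$. A chunk of level $k\le K$ costs load at most $\beta kz_k$. By (8), the late work costs at most $5\beta h/\ln Q\le\beta K/Q$. By (7), load $\beta y_Q$ therefore suffices for items 1 and 2. Each original level $k>Q$ adds at most $\lambda kx_k$. Hence load $\lambda y_k$ suffices to finish the list through level $k\in\mathcal K$. Likewise, load $\lambda y_{\bar k}$ suffices for a stage with parameter $\bar k$.

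From now on, fix loads $\lambda\mathbf u$ with $\mathbf u$ admissible. All stages in item 4 are decoded, as in Theorem 3. For $k\in\mathcal K$, let $S_k$ be the set of workers that have not finished their lists through level $k$. Let $S_*$ be the set of those that have not finished items 1 and 2. Call the workers in $S_*$ *slow* and the others *fast*. By (1),
$$|S_k|\le k-1,\qquad |S_*|\le Q-1.\tag{9}$$
The sets $S_k$ increase with $k$. Moreover, $S_k\subseteq S_*$ for $k\le Q$, and $S_*\subseteq S_k$ for $k>Q$.

*Step 5: Sharing the unknowns.* For a group $G$, let $\sigma_G$ be the sum of the gradients in its chunk and, if $G$ has a core, in the chunk of the core. A member of $G$ *knows* $G$ if it lies outside $S_{|G|}$ and is not a slow late member of $G$. Such a member can compute $\sigma_G$.

Call $G$ *live* if some member knows it. Call $G$ *healthy* if $\sqrt Q\le|G|\le Q$ and at most half of its members are slow. A healthy group spreads one unit of weight equally over its fast members, all of which know it. Every other live group spreads one unit equally over the members that know it.

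We claim that, for an absolute constant $C$, the weight of a worker is at most
$$A=\Big\lceil\ln\frac Q{\ln Q}+C\Big\rceil\ \text{ if it is fast},\qquad A'=\Big\lceil\frac12\ln Q+C\Big\rceil\ \text{ if it is slow}.\tag{10}$$

Fix a worker $n$. The groups giving it weight have distinct sizes, so denote them by $G_r$, $r\in I$, where $|G_r|=r$. Let $s_r=|G_r\cap S_r|$. These groups meet only in $n$, and $n\notin S_r$ for $r\in I$. So (9) gives
$$\sum_{r'\in I,\ r'\le r}s_{r'}\le r-1\quad\text{for all }r\in I.\tag{11}$$
At least $\max\{1,r-s_r-1\}$ members know $G_r$. Groups with $r\le3$ give $n$ weight at most $3$ in total. The others fall into three cases.

- *Not healthy, and $s_r\le r/2$.* Then $r-s_r-1\ge r/4$, and the share of $n$ is at most $1/r+4(s_r+1)/r^2$. Applying (11) on dyadic ranges of $r$ gives $\sum_r(s_r+1)/r^2=O(1)$.
- *Not healthy, and $s_r>r/2$.* The $p$-th smallest such group has $s_r>p/2$. By (11), it therefore has $r-s_r-1\ge\sum_{r'<r}s_{r'}\ge p(p-1)/4$. These shares total at most $1+\sum_{p\ge2}4/(p(p-1))=5$.
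- *Healthy, with $f_r$ slow members.* Then $n$ is fast, and its share is $1/(r-f_r)\le1/r+2f_r/Q$. By (9), these $f_r$ sum to less than $Q$.

Hence the weight of $n$ is at most $\sum_{r\in I}1/r+O(1)$.

Suppose that $n$ is fast. For $r\in\mathcal R$, it belongs to a group of size $r-1$ only if $n\in\Lambda_r$. This happens for at most $h$ values of $r$, each at least $4$. By (8),
$$\sum_{r\in I}\frac1r\le H_K+2-\Big(h-1-\frac h4\Big)=H_K-\frac{3h}4+3.$$
Since $K<5(h+1)Q/\ln Q$, we have $H_K\le\ln(Q/\ln Q)+\ln(h+1)+O(1)$. As $\ln(h+1)-3h/4$ is bounded above, the first bound in (10) follows.

Suppose that $n$ is slow. Then each $G_r$ has $r\le Q$ and is not healthy. The sizes $r<\sqrt Q$ contribute at most $\frac12\ln Q+1$ to $\sum_{r\in I}1/r$. Each other $G_r$ has $f_r>r/2$ slow members, so $1/r<2f_r/Q$. These $f_r$ sum to at most $2Q$, since $n$ is counted at most $Q$ times and every other slow worker at most once. This proves (10).

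*Step 6: Encoding and decoding.* Worker $n$ sends the vectors
$$\sum_{G:\ n\text{ knows }G}\alpha_{n,i,G}\,\sigma_G,\tag{12}$$
for $i\in[A]$ if it is fast and for $i\in[A']$ if it is slow. A slow worker also sends the sum over the last chunk that it has completed, if any. In addition, for each group in which it is late, it sends the sum over that group's own chunk, if completed. All these messages depend only on the worker's own progress.

A slow worker sends at most $A'+1+h\le0.7\ln Q+O(1)$ vectors, which is at most $A$ for large $Q$. Including the stages, the upload is at most $A+5$.

By (10) and the integrality of network flows, the live groups can be matched to distinct transmitted vectors (12) in which they occur. The corresponding square coefficient matrix has a determinant that is a nonzero polynomial in the $\alpha_{n,i,G}$. There are finitely many progress patterns, so one real choice of the coefficients makes all these determinants nonzero. Only live groups occur in (12). Hence the master recovers $\sigma_G$ for every live $G$.

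Finally, let $G$ be a group of size $r$ that is not live. By (9), it has a member outside $S_r$. This must be a slow late member, so $r\in\mathcal R$, and this member sends the sum over the chunk of $G$. The core lies in $S_r$, but it is not contained in $S_{r-1}$, by (9). So some core member has completed the chunk of the core but not the next chunk on its list, which is that of $G$. This member is slow and sends the sum over the chunk of the core.

The master thus obtains every $\sigma_G$. Adding these to the sums of the stages gives the gradient. ∎

## VI. Optimal Tradeoffs

We now combine the bounds.

**Theorem 5 (Upload–Runtime Tradeoff).** For $5\le\gamma\le N/2$,
$$\frac1{12\gamma}\le\varepsilon_{\rm st}(\gamma)\le\frac{18}\gamma.$$
There are absolute constants $\gamma_0$ and $C_0$ such that, for $\gamma_0\le\gamma\le(\ln N)/9$,
$$\frac{e^{-\gamma}}{16(\gamma+1)}\le\varepsilon_{\rm dl}(\gamma)\le C_0\,\frac{e^{-\gamma}}\gamma.$$
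The last lower bound holds for all $1\le\gamma\le\ln N-1$.

*Proof:* Theorem 1 with $K=\lceil2\gamma\rceil\le3\gamma$ gives $\varepsilon\ge1/(4K)\ge1/(12\gamma)$. Theorem 3 with $Q=\lfloor(\gamma-1)/4\rfloor\ge\gamma/9$ gives the upper bound $18/\gamma$.

In Theorem 2, take $K=\lceil e^{\gamma+1}\rceil\le3.1e^\gamma$. Then $H_K\ge\gamma+1$, so $5K\varepsilon\ge1/(\gamma+1)$. This is the lower bound for deadline codes.

In Theorem 4, take the largest power of two $Q$ with $A+5\le\gamma$. Then $Q/\ln Q=\Theta(e^\gamma)$, so $Q=\Theta(\gamma e^\gamma)$. For large $\gamma$, we have $Q^8\le e^{9\gamma}\le N$. The slowdown is $1+O(1/Q)$. ∎

Solving for $\gamma$ gives the two uploads stated in Section I. When no slowdown is allowed, the same tools give a bound for each individual partition.

**Theorem 6 (Upload without Slowdown).** Let $\mathbf x$ be any partition, and let $\mathcal X=\{k:x_k>0\}$. The smallest upload of a streaming code with slowdown $1$ is $|\mathcal X|$. Every deadline code with slowdown $1$ has
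$$\gamma\ge\sum_{k\in\mathcal X}\frac1k.$$
If $\mathcal X\subseteq[K]$ and $K!$ divides $N$, this bound is attained up to an additive absolute constant.

*Proof:* For $\varepsilon=0$, Lemma 1 gives $\delta_j=0$ for all $j$, and (4) holds with equality. So no holder is early. Moreover, for each $k\in\mathcal X$, every worker $n$ holds a sample with $w_{nj}=k_j=k$. Lemma 2 now gives $\gamma\ge|\mathcal X|$ for streaming codes. Applying Lemma 4 with $m=1$ to each level, in increasing order, attains this value.

For deadline codes, scan and select the samples as in Theorem 2. While the samples with $k_j=k$ are scanned, no worker is blocked at a type below $k$. Only selected samples with $k_j=k$ block a worker at type $k$. A sample is therefore selected unless all its holders already hold such a selected sample. For $k\in\mathcal X$, the selected samples with $k_j=k$ thus cover all workers, so there are at least $N/k$ of them. Lemma 3 gives the bound.

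For attainability, identify the workers with $[1]\times[2]\times\dots\times[K]\times[N/K!]$. For $k\in\mathcal X$, take the lines in direction $k$ as groups, and split a fraction $x_k$ of the samples equally among them. Workers process their chunks by increasing level, so level $k$ is finished at load $y_k$. Any two groups share at most one worker, there are no cores, and every group is live. Let each group spread its weight over the members that know it. The first two cases in Step 5 bound every weight by $\sum_{k\in\mathcal X}1/k+O(1)$. That many vectors (12), rounded up, suffice by Step 6. ∎

When the expected order statistics of $\mathbf T$ are finite and distinct, the closed-form solution in [1, Theorem 2] has $N$ positive blocks. If they all remain nonempty after rounding, matching its runtime exactly requires each worker to be able to upload $N$ gradients with streaming, and at least $H_N$ with a deadline. One gradient suffices if coordinates can be computed separately [1], or if the master broadcasts the progress of all workers [7].

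## VII. Conclusion

We determined how closely workers that compute whole gradients, without feedback, can reproduce the runtime guarantee of BCGC for all speeds. In the ranges of Theorem 5, the worst-case excess runtime is $\Theta(1/\gamma)$ for streaming codes and $\Theta(e^{-\gamma}/\gamma)$ for deadline codes. Encoding at a deadline thus reduces the required upload exponentially, but no constant upload removes the slowdown for all $N$. The deadline construction is asymptotic, and its constants were not optimized. Its tradeoff for $\gamma>(\ln N)/9$ remains open, as does the tradeoff when only the average runtime under a given distribution must be matched.
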